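\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem*{assG}{Assumption G}
\newtheorem*{assD}{Assumption D}
\newtheorem*{assL}{Assumption L}
\newtheorem*{assU}{Assumption U}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}

\title{A Short Proof of Bootstrap Validity\\ for Dynamic Panel Threshold Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the main result of \citet{GS}. For the
first-differenced GMM estimator of a dynamic panel threshold regression, the
grid bootstrap for the threshold and the residual bootstrap for the
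coefficients are valid under both a kink and a jump, and the grid bootstrap is
uniformly valid. One lemma reduces the sample and the bootstrap problems to the
same minimum distance problem. The pointwise limits, including the $n^{1/4}$
rate under a kink, are then read off from a projection. Uniform validity follows
from a translation of the coefficients and convexity. It needs no convergence
rate for the threshold, no rank condition in the threshold direction and no
division into cases, and it extends from a simplified specification to the full
model. We also show that one of the limit laws used in the original uniformity
proof is incorrect.

\medskip\noindent
KEYWORDS: Dynamic Panel Threshold; Kink; Grid Bootstrap; Uniformity; Convexity.

\noindent JEL: C12, C23, C24
\end{abstract}

\section{Introduction}\label{sec:intro}

Panel threshold regressions let the coefficients switch when an observed variable
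crosses an unknown level. \citet{Hansen99a} treated static panels, and
\citet{SeoShin} handled dynamics and endogeneity by extending the generalized
method of moments (GMM) of \citet{AB}. Their normal limit requires a jump of the
regression function at the threshold. If there is only a kink, the Jacobian of the
moment conditions loses rank, and a researcher seldom knows which case applies.

\citet{GS}, henceforth GS, resolve this difficulty. They find the non-normal limits
of the estimator and of the GMM distance statistic under a kink (their Theorems 2
and 3). Their main result is that a grid bootstrap and a residual bootstrap
reproduce the correct limits in both cases (Theorems 5 and 6), and that the grid
bootstrap has correct coverage uniformly across the two (Theorem
I.1).\footnote{Numbers, and all comments on GS, refer to the arXiv text.} Their
proof, the only one we know of, has more than twenty auxiliary lemmas. It develops
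empirical process theory four times: for the sample and for the bootstrap, under
fixed and under drifting laws. For uniformity it separates four regimes, according
to how fast the jump vanishes, and derives a rate and a limit law for each.

We prove these results from three short lemmas. The outside tools are Doob's
inequality, the Lindeberg central limit theorem and the Arzel\`a--Ascoli theorem.
Three observations account for the saving. First, after sorting by the threshold
variable, the only empirical process in the problem is a process of partial sums.
One finite-sample inequality controls it under every law, including the empirical
one. Second, for a fixed law, each estimator is asymptotically a projection onto a
convex set, so no argmax theorem is needed. Third, the moments are affine in the
coefficients, and the grid bootstrap keeps the threshold at its null value. A
translation of the coefficients therefore shows that the sample and the bootstrap
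statistics are asymptotically \emph{the same convex function} of their normalized
moments. That function never has to be computed.

The third observation also closes a gap. Lemma I.1(iii) of GS asserts a $\chi^2_1$
limit whenever the jump is of larger order than $n^{-1/4}$. We give an example with
a jump of size $n^{-1/6}$ in which this is false. Their uniformity theorem is true
nonetheless, since the bootstrap reproduces whatever limit occurs.

Our statements make explicit three conditions that the proofs of GS use tacitly:
global identification, a confidence level above one half, and a lower bound on a
tuning constant. Each is discussed where it appears. A side statement of GS about
power, Theorem 5(iii), is obtained under an added nonsingularity condition. The
limit law of their continuity test is not needed here and is not rederived.

Several ideas come from the literature. Writing a test statistic through distances
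from a normal vector to a set goes back to \citet{Chernoff}, and \citet{AM} work with
curved sets without linearizing them. Comparing two criteria at each other's
minimizers is the device of \citet{PP}. The limit under a kink is the one that
\citet{DH} obtained for smooth moments identified at second order; see also
\citet{Kruiniger}. The grid bootstrap is due to \citet{Hansen99b}.
\citet{Mikusheva} proved its uniformity in autoregressions, and \citet{HLS} applied
it to least squares threshold regression. We reduce uniformity to subsequences as in
\citet{ACG}. The translation step is in the spirit of the local equivariance of
\citet{Beran}, and our argument for the absence of atoms is an elementary case of a
property of Gaussian suprema \citep{Tsirelson}.

Section \ref{sec:model} sets up the model. Sections \ref{sec:asym} and
\ref{sec:boot} state the results for the sample and for the bootstrap, and Section
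\ref{sec:concl} closes the paper. Appendices \ref{app:prelim} and \ref{app:proofs}
contain the entire proof. Appendix \ref{app:supp} holds complements on which the
proof does not depend.

\section{Dynamic Panel Threshold Model}\label{sec:model}

For $1\le i\le n$ and $1\le t\le T$, let
\begin{equation}\label{eq:model}
y_{it}=\mu_{\theta_0}(x_{it})+\eta_i+\epsilon_{it},\qquad
\mu_\theta(x_{it})=x_{it}'\beta+(1,x_{it}')\delta\,1\{q_{it}>\gamma\}.
\end{equation}
The regressor $x_{it}\in\R^p$ may contain lagged outcomes and endogenous variables,
and its last entry is $q_{it}$. Write $\alpha=(\beta',\delta')'$ and
$\theta=(\alpha,\gamma)\in\Theta=A\times\Gamma$, where $\Theta$ is compact. Norms are
Euclidean, and minimizers are arbitrary measurable selections.

The instruments satisfy $E[z_{it}\Delta\epsilon_{it}]=0$ for $t_0\le t\le T$, where
$t_0\ge2$. The moment function $g_i(\theta)\in\R^k$ stacks the vectors
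$z_{it}\{\Delta y_{it}-\mu_\theta(x_{it})+\mu_\theta(x_{i,t-1})\}$ over these $t$. Put
$g_i=g_i(\theta_0)$ and $\Omega=E[g_ig_i']$. Collecting the terms in $\alpha$ gives
\begin{equation}\label{eq:affine}
g_i(\theta)=g_i+M_i(\gamma)\alpha-M_i(\gamma_0)\alpha_0,\qquad
M_i(\gamma)=B_{i0}+\sum_{t=1}^TB_{it}1\{q_{it}>\gamma\}.
\end{equation}
Up to sign, each nonzero entry of $B_{it}$ is an instrument multiplied by one, by a
regressor or by a differenced regressor. With $M(\gamma)=EM_i(\gamma)$ and
$M_0=M(\gamma_0)$, the population moment is
\[
g_0(\theta)=Eg_i(\theta)=M(\gamma)\alpha-M_0\alpha_0 .
\]

Let $\bar g_n$ and $\bar M_n$ be the sample means of $g_i(\cdot)$ and $M_i(\cdot)$.
The first-step estimator $\hat\theta_{(1)}$ minimizes $\|\bar g_n\|$, and $W_n$ is the
inverse of the sample covariance matrix of the $g_i(\hat\theta_{(1)})$. The GMM
estimator $\hat\theta$ minimizes $\hat Q_n=\bar g_n'W_n\bar g_n$ over $\Theta$, and
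$\hat\alpha(\gamma)$ minimizes $\hat Q_n(\cdot,\gamma)$ over $A$. The distance
statistic for the threshold is
\[
\cD_n(\gamma)=n\Bigl\{\min_{\alpha\in A}\hat Q_n(\alpha,\gamma)
-\min_{\theta\in\Theta}\hat Q_n(\theta)\Bigr\}.
\]

\begin{definition}
Split $\delta=(\delta_1,\delta_2',\delta_3)'$ with $\delta_1$ and $\delta_3$ scalar.
Let $\rho(\theta)=(\delta_1+\delta_3\gamma,\delta_2',0)'$ and
$\Theta_c=\{\theta\in\Theta:\rho(\theta)=0\}$. The model has a kink if
$\theta_0\in\Theta_c$, and a jump otherwise.\footnote{GS remove the points with
$\delta=0$ from $\Theta_c$. This makes no asymptotic difference, because
identification forces $\delta_0\ne0$.}
\end{definition}

Suppose that $q_{it}$ has a density $f_t$, and let $J(u)$ stack the matrices
\[
E[z_{it}(1,x_{it}')\mid q_{it}=u]f_t(u)
-E[z_{it}(1,x_{i,t-1}')\mid q_{i,t-1}=u]f_{t-1}(u).
\]
For any two parameter values $\theta$ and $\theta^\circ$, conditioning on the
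threshold variables gives
\begin{equation}\label{eq:integral}
g_0(\theta)-g_0(\theta^\circ)=M(\gamma)(\alpha-\alpha^\circ)
+\int_{\gamma^\circ}^{\gamma}J(u)\delta^\circ\,du .
\end{equation}
If $h(u)$ is the first column of $J(u)$, the last column is $uh(u)$. Hence
\begin{equation}\label{eq:split}
J(u)\delta^\circ=J(u)\rho(\theta^\circ)+\delta_3^\circ(u-\gamma^\circ)h(u).
\end{equation}
So the derivative $G=J(\gamma_0)\delta_0$ of $g_0$ in $\gamma$ vanishes under a kink,
and the coefficient $H=\delta_{30}h(\gamma_0)/2$ of $(\gamma-\gamma_0)^2$ takes its
place.

\section{Asymptotic theory}\label{sec:asym}

The units $i$ are independent and identically distributed, $T$ is fixed, and
$n\to\infty$.

\begin{assG}
The point $\theta_0$ is interior to $\Theta$ and is the only zero of $g_0$ in
$\Theta$. The matrix $M_0$ has full column rank, $\Omega$ is nonsingular, and
$z_{it}$, $x_{it}$ and $\epsilon_{it}$ have finite fourth moments.
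\end{assG}

\begin{assD}
Each $q_{it}$ has a bounded density, and $J$ is continuous at $\gamma_0$.
\end{assD}

\begin{assL}
The matrix $D=[M_0,\,d]$ has full column rank, where $d=H$ under a kink and $d=G$
under a jump.
\end{assL}

Assumption L combines Assumptions LK and LJ of GS, and Assumption D drops their
differentiability conditions. For identification, their proofs use that $M_0\alpha_0$
is outside the column space of $M(\gamma)$ when $\gamma\ne\gamma_0$. Given the rank of
$M_0$, this makes $\theta_0$ the only zero of $g_0$. The condition they print involves
only the columns of $M(\gamma)$ that multiply $\delta$. Appendix \ref{app:examples}
shows that this is not enough, so we assume uniqueness directly.

\begin{theorem}\label{thm:asym}
Let Assumptions G, D and L hold, and let $N\sim N(0,1)$.

\noindent(i) Under a kink, $\cD_n(\gamma_0)\xrightarrow{d}\max(0,N)^2$ and
\[
\begin{pmatrix}\sqrt n(\hat\alpha-\alpha_0)\\ \sqrt n(\hat\gamma-\gamma_0)^2\end{pmatrix}
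\xrightarrow{d}
\begin{pmatrix}U-(M_0'\Omega^{-1}M_0)^{-1}M_0'\Omega^{-1}HV\\ V\end{pmatrix}.
\]
Here $U\sim N(0,(M_0'\Omega^{-1}M_0)^{-1})$ is independent of
$V=(H'\Xi H)^{-1/2}\max(0,N)$, and
$\Xi=\Omega^{-1}-\Omega^{-1}M_0(M_0'\Omega^{-1}M_0)^{-1}M_0'\Omega^{-1}$.

\noindent(ii) Under a jump, $\cD_n(\gamma_0)\xrightarrow{d}\chi^2_1$ and
$\sqrt n(\hat\theta-\theta_0)\xrightarrow{d}N(0,(D'\Omega^{-1}D)^{-1})$.

\noindent(iii) For $\gamma\ne\gamma_0$, $\cD_n(\gamma)\to\infty$ in probability.
\end{theorem}

This contains Theorems 2 and 3 of GS. The normal limit in (ii) is due to
\citet{SeoShin}.

\section{Bootstrap}\label{sec:boot}

The bootstraps of GS differ only in the parameter value $\theta^\circ$, computed from
the data, that generates the bootstrap outcomes. For each $i$, draw an index $i^*$
independently and uniformly from $\{1,\dots,n\}$. Take the regressors, the instruments
and the differenced residuals at $\hat\theta$ of unit $i^*$, and rebuild the
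differenced outcomes with parameter $\theta^\circ$. The resulting moment function, and
its mean recentered as in \citet{HH}, are
\begin{equation}\label{eq:boot}
g_i^*(\theta)=g_{i^*}(\theta)-g_{i^*}(\theta^\circ)+g_{i^*}(\hat\theta),\qquad
\bar g_n^*(\theta)=\frac1n\sum_{i=1}^ng_i^*(\theta)-\bar g_n(\hat\theta).
\end{equation}
Running both GMM steps on \eqref{eq:boot} defines $W_n^*$, $\hat Q_n^*$,
$\hat\theta^*$ and $\cD_n^*$. We write $\xrightarrow{d^*}$ for weak convergence, in
probability, of the conditional law given the data.

\subsection{Grid bootstrap for threshold location}

To test the value $\gamma$, set $\theta^\circ=(\hat\alpha(\gamma),\gamma)$ and let
$c_n^*(\gamma)$ be the conditional $1-\tau$ quantile of $\cD_n^*(\gamma)$. Inverting
the tests gives $CI_n=\{\gamma\in\Gamma:\cD_n(\gamma)\le c_n^*(\gamma)\}$.

\begin{theorem}\label{thm:grid}
Let Assumptions G, D and L hold, and let
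$\theta^\circ=(\hat\alpha(\gamma_0),\gamma_0)$. Then
$\cD_n^*(\gamma_0)\xrightarrow{d^*}\max(0,N)^2$ under a kink, and
$\cD_n^*(\gamma_0)\xrightarrow{d^*}\chi^2_1$ under a jump.
\end{theorem}

This is Theorem 5(i)--(ii) of GS. False values of $\gamma$ are considered in Appendix
\ref{app:power}.

\subsubsection{Uniform validity of grid bootstrap}

Now let the law $P$ of one unit, and with it $\theta_0$, range over a class $\cP$. Put
$L_i=\|g_i\|+\sum_{t=0}^T\|B_{it}\|$.

\begin{assU}
The variable $L_i^2$ is uniformly integrable over $\cP$, and
\[
\inf_{P\in\cP}\ \inf_{\theta\in\Theta:\,\|\theta-\theta_0\|\ge r}\|g_0(\theta)\|>0
\qquad\text{for every }r>0.
\]
There is $c>0$ such that, for all $P\in\cP$, the closed ball of radius $c$ about
$\theta_0$ lies in $\Theta$, the eigenvalues of $\Omega$ and $M_0'M_0$ are at least
$c$, and each $q_{it}$ has a density that is at most $1/c$ on
$[\gamma_0-c,\gamma_0+c]$.
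\end{assU}

This is the uniform form of Assumption G, together with a density bound. The bounded
moments of order above four in GS give the uniform integrability. Identification and
interiority are not among the inequalities that define their class, but GS take
Assumption G to hold uniformly on it and use both. Their smoothness conditions, and
their rank condition on $[M_0,h(\gamma_0)]$, are not required.

\begin{theorem}\label{thm:unif}
Under Assumption U, for every $0<\tau<1/2$,
\[
\lim_{n\to\infty}\ \sup_{P\in\cP}\bigl|P(\gamma_0\in CI_n)-(1-\tau)\bigr|=0 .
\]
This holds for every moment function of the form \eqref{eq:affine}. In particular, it
holds for model \eqref{eq:model} and for the model with $\delta_2$ omitted.
\end{theorem}

The last case is Theorem I.1 of GS. The restriction $\tau<1/2$ is implicit there.
Under a kink the limit law has mass one half at zero, so convergence in distribution
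does not determine coverage at lower confidence levels.

\subsection{Residual bootstrap for coefficients}

Let $\tilde\theta$ minimize $\hat Q_n$ over $\Theta_c$, and let
$\cT_n=n\{\hat Q_n(\tilde\theta)-\hat Q_n(\hat\theta)\}$. For a statistic $\hat C>0$,
the residual bootstrap uses
\begin{equation}\label{eq:w}
\theta^\circ=w_n\hat\theta+(1-w_n)\tilde\theta,\qquad
w_n=\min\{1,\ \cT_n/(\hat Cn^{1/4})\}.
\end{equation}

\begin{theorem}\label{thm:res}
Let Assumptions G, D and L hold, and let $\theta^\circ$ be given by \eqref{eq:w}.

\noindent(i) Under a kink, if $1/\hat C=O_p(1)$, then
$\sqrt n(\hat\alpha^*-\alpha^\circ,(\hat\gamma^*-\gamma^\circ)^2)$ converges in the
sense $\xrightarrow{d^*}$ to the limit of the estimator in Theorem \ref{thm:asym}(i).

\noindent(ii) Under a jump, if $\hat C=O_p(1)$, then
$\sqrt n(\hat\theta^*-\theta^\circ)\xrightarrow{d^*}N(0,(D'\Omega^{-1}D)^{-1})$.
\end{theorem}

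This is Theorem 6 of GS, who take for $\hat C$ an estimated quantile of the null limit
of $\cT_n$. They state the condition $\hat C=O_p(1)$, and they use $1/\hat C=O_p(1)$
when they bound $w_n$ under a kink. The latter holds for any consistent estimate of a
positive quantile.

\section{Conclusion}\label{sec:concl}

The two bootstraps work for different reasons. The residual bootstrap works because,
under a kink, it generates data whose jump is $o_p(n^{-1/4})$. The grid bootstrap
works because its only error is an $O_p(n^{-1/2})$ shift of parameters that enter the
moments linearly. The second reason does not involve the local shape of the moments in
the threshold, which is why it gives uniformity. It says nothing about uniform
inference on the coefficients, a question that GS leave open.

\appendix
\numberwithin{equation}{section}

\section{Preliminaries}\label{app:prelim}

In this appendix $P$ may vary with $n$ in a class satisfying Assumption U, so
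$\theta_0$, $g_0$, $M$ and $\Omega$ may depend on $n$. A single law satisfying
Assumptions G and D is such a class, since $EL_i^2<\infty$ and $g_0$ is continuous on
the compact set $\Theta$. Constants $C$ depend only on the class and on $\Theta$.

Premultiply the moment function by $\Omega^{-1/2}$ and change the first-step weight
from $I$ to $\Omega$. This alters no estimator or statistic, and the eigenvalues of
the new first-step weight lie in $[1/C,C]$. From now on, therefore, $E[g_ig_i']=I$. Put
\[
M_0^+=(M_0'M_0)^{-1}M_0',\qquad \Pi=I-M_0M_0^+,\qquad Z\sim N(0,I_k).
\]

The symbols $o_p$ and $O_p$ refer to the joint law of the data and the bootstrap draws.
By Markov's inequality, adding an $o_p(1)$ term does not affect $\xrightarrow{d^*}$. A
random sequence $\theta_n=(\alpha_n,\gamma_n)$ is \emph{consistent} if
$\theta_n-\theta_0=o_p(1)$. We ignore events of vanishing probability, so a consistent
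sequence lies in the interior of $\Theta$.

The sample problem and the bootstrap problem are treated together. A dagger stands for
no superscript in the former and for a star in the latter, and in the sample problem
$\theta^\circ=\theta_0$. Let $\bar M_n^\dagger=n^{-1}\sum_iM_{i^\dagger}$ and
\[
Z_n^\dagger=\sqrt n\,\bar g_n^\dagger(\theta^\circ),\qquad
R_n=\sqrt n(\bar M_n^\dagger-M),\qquad
\ell_n(\theta)=Z_n^\dagger+\sqrt n\{g_0(\theta)-g_0(\theta^\circ)\}.
\]
Thus $Z_n=n^{-1/2}\sum_ig_i$ and
$Z_n^*=n^{-1/2}\sum_i\{g_{i^*}(\hat\theta)-\bar g_n(\hat\theta)\}$. By
\eqref{eq:affine} and \eqref{eq:boot}, in both problems
\begin{equation}\label{eq:identity}
\sqrt n\,\bar g_n^\dagger(\theta)
=\ell_n(\theta)+R_n(\gamma)\alpha-R_n(\gamma^\circ)\alpha^\circ .
\end{equation}

Let $b_i(r)=L_i(r+\sum_t1\{|q_{it}-\gamma_0|\le r\})$. Uniform integrability and the
density bound give $\sup_PEb_i(r)^2\to0$ as $r\to0$. By \eqref{eq:affine},
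$\sup_\Theta\|g_i(\theta)\|\le CL_i$ and
\begin{equation}\label{eq:modulus}
\|M_i(\gamma)-M_i(\gamma_0)\|+\|g_i(\theta)-g_i\|\le Cb_i(r)
\qquad\text{if }\|\theta-\theta_0\|\le r.
\end{equation}
In particular, $M(\gamma_n)-M_0$ and $g_0(\theta_n)$ are $o_p(1)$ along consistent
sequences.

\begin{lemma}\label{lem:max}
Let $(B_i,q_i)$ be i.i.d., with $B_i$ a square integrable random matrix and $q_i$ a
real random variable with any distribution. Then
\[
E\sup_{\gamma\in\R}\Bigl\|\frac1{\sqrt n}\sum_{i=1}^n
\bigl(B_i1\{q_i>\gamma\}-E[B_i1\{q_i>\gamma\}]\bigr)\Bigr\|^2\le16E\|B_1\|^2 .
\]
\end{lemma}

\begin{proof}
We symmetrize in the usual way. Replace the means by an independent copy of the sample,
use Jensen's inequality, and insert independent random signs $e_i$. This bounds the left
side by $4n^{-1}E\sup_\gamma\|\sum_ie_iB_i1\{q_i>\gamma\}\|^2$. Condition on the sample
and order it by decreasing $q_i$. Every sum under the supremum is now a partial sum
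$S_m$ of the independent centered terms $e_iB_i$. Doob's inequality gives
$E_e\max_m\|S_m\|^2\le4E_e\|S_n\|^2=4\sum_i\|B_i\|^2$.
\end{proof}

\begin{lemma}\label{lem:noise}
The following hold in both problems.

\noindent(i) $Z_n^\dagger=O_p(1)$ and $\sup_\gamma\|R_n(\gamma)\|=O_p(1)$.

\noindent(ii) If $\theta_n$ is consistent, then $R_n(\gamma_n)-R_n(\gamma_0)$ and
$n^{-1}\sum_i\|g_{i^\dagger}(\theta_n)-g_{i^\dagger}\|^2$ are $o_p(1)$.

\noindent(iii) The sample covariance matrix of the $g_{i^\dagger}$ is $I+o_p(1)$.
\end{lemma}

\begin{proof}
Computing a variance gives $E\|Z_n^\dagger\|^2\le CEL_i^2$. In the sample problem, apply
Lemma \ref{lem:max} to each $B_{it}$, and then to each
$B_{it}1\{|q_{it}-\gamma_0|\le r\}$ with $t\ge1$. The extra indicator does not change
$M_i(\gamma)-M_i(\gamma_0)$ when $|\gamma-\gamma_0|\le r$. Hence
\[
E\sup_\gamma\|R_n(\gamma)\|^2\le CEL_i^2,\qquad
E\sup_{|\gamma-\gamma_0|\le r}\|R_n(\gamma)-R_n(\gamma_0)\|^2\le CEb_i(r)^2 .
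\]
Applying Lemma \ref{lem:max} to the empirical law and averaging over the data gives the
same bounds for $\sqrt n(\bar M_n^*-\bar M_n)$, and so for the bootstrap $R_n$. This
proves (i) and the first half of (ii). The second half follows from
\eqref{eq:modulus} and Markov's inequality, because unit $i^*$ has unconditional law $P$.

For (iii), let $X_i$ be an entry of $g_i$ or of $g_ig_i'$, and truncate it at level $K$.
The average of the bounded parts of the $X_{i^\dagger}$ has variance at most $2K^2/n$.
The average of the remainders has $L^1$ norm at most $E[|X_i|1\{|X_i|>K\}]$, which is
uniformly small for large $K$. So $n^{-1}\sum_iX_{i^\dagger}-EX_i=o_p(1)$.
\end{proof}

Call a random sequence $\theta_n\in\Theta$ \emph{admissible} if
$\ell_n(\theta_n)=O_p(1)$. By \eqref{eq:identity} and Lemma \ref{lem:noise}(i), this is
equivalent to $\sqrt n\,\bar g_n^\dagger(\theta_n)=O_p(1)$.

\begin{lemma}\label{lem:reduce}
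Let $\theta^\circ$ be consistent. The following hold in both problems.

\noindent(i) $W_n^\dagger=I+o_p(1)$. Every admissible $\theta_n$ is consistent and
satisfies $n\hat Q_n^\dagger(\theta_n)=\|\ell_n(\theta_n)\|^2+o_p(1)$.

\noindent(ii) If $S\subset\Theta$ is compact and contains $\theta^\circ$, then the
minimizers of $\hat Q_n^\dagger$ and of $\|\ell_n\|$ over $S$ are admissible, and
$\min_Sn\hat Q_n^\dagger=\min_S\|\ell_n\|^2+o_p(1)$.

\noindent(iii) $Z_n\xrightarrow{d}Z$ and $Z_n^*\xrightarrow{d^*}Z$.
\end{lemma}

\begin{proof}
We argue for the sample problem first, so that $\hat\theta$ is known to be consistent
when the argument is repeated for the bootstrap.

(i) If $\theta_n$ is admissible, then
$g_0(\theta_n)=g_0(\theta^\circ)+O_p(n^{-1/2})=o_p(1)$. By identification, $\theta_n$ is
consistent. Lemma \ref{lem:noise} then gives
$R_n(\gamma_n)\alpha_n-R_n(\gamma^\circ)\alpha^\circ=o_p(1)$ in \eqref{eq:identity}, and
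only the weight matrix remains. The first-step criterion is no larger at its minimizer
than at $\theta^\circ$. So $\hat\theta_{(1)}^\dagger$ is admissible, hence consistent.
Lemma \ref{lem:noise}(ii), applied in the bootstrap to each of the three terms in
\eqref{eq:boot}, gives
$n^{-1}\sum_i\|g_i^\dagger(\hat\theta_{(1)}^\dagger)-g_{i^\dagger}\|^2=o_p(1)$. By Lemma
\ref{lem:noise}(iii) and the Cauchy--Schwarz inequality, $W_n^\dagger=I+o_p(1)$.

(ii) Both criteria are $O_p(1)$ at $\theta^\circ$, so both minimizers are admissible. By
(i), the criteria agree up to $o_p(1)$ at each of the two minimizers. So do the minima.

(iii) Uniform integrability gives the Lindeberg condition for $Z_n$. Given the data,
$Z_n^*$ is a sum of i.i.d.\ centered vectors. Its covariance is the sample covariance of
the $g_i(\hat\theta)$, which is $I+o_p(1)$ as in (i). Its summands are bounded by
$Cn^{-1/2}\max_iL_i$. This is $o_p(1)$, because
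$P(\max_iL_i>\varepsilon\sqrt n)\le\varepsilon^{-2}E[L_i^21\{L_i>\varepsilon\sqrt n\}]$.
The Lindeberg theorem therefore applies conditionally.
\end{proof}

Suppose that $\theta^\circ$ is consistent and $\gamma^\circ=\gamma_0$, and take
$S=A\times\{\gamma_0\}$. On this set $\ell_n=Z_n^\dagger+\sqrt nM_0(\alpha-\alpha^\circ)$.
Its least norm is $\|\Pi Z_n^\dagger\|$, attained at
$\alpha^\circ-n^{-1/2}M_0^+Z_n^\dagger\in A$. Lemma \ref{lem:reduce}(ii) thus gives
\begin{equation}\label{eq:D}
\hat\alpha(\gamma_0)-\alpha_0=O_p(n^{-1/2}),\qquad
\cD_n^\dagger(\gamma_0)=\|\Pi Z_n^\dagger\|^2-\min_\Theta\|\ell_n\|^2+o_p(1).
\end{equation}

\section{Proofs for Sections \ref{sec:asym} and \ref{sec:boot}}\label{app:proofs}

\subsection{Proof of Theorems \ref{thm:asym}, \ref{thm:grid} and \ref{thm:res}}
\label{app:pointwise}

Here $P$ is fixed. We first find the limits in both problems under the condition
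\begin{equation}\label{eq:cond}
\theta^\circ\text{ is consistent and, under a kink, }\rho(\theta^\circ)=o_p(n^{-1/4}).
\end{equation}
We then check this condition for each theorem. Let $j=2$ under a kink and $j=1$ under a
jump. Put
\[
\lambda(\theta)=\sqrt n\bigl(\alpha-\alpha^\circ,\ (\gamma-\gamma^\circ)^j\bigr),\qquad
\Lambda=\R^{2p+1}\times\{s^j:s\in\R\}.
\]
The set $\Lambda$ is a closed half-space or the whole space.

\paragraph{Expansion.} Along every consistent sequence,
\begin{equation}\label{eq:expand}
\ell_n(\theta_n)=Z_n^\dagger+D\lambda(\theta_n)+o_p(1+\|\lambda(\theta_n)\|).
\end{equation}
To see this, use \eqref{eq:integral} with $M(\gamma_n)=M_0+o_p(1)$, and write
$s=\gamma_n-\gamma^\circ$. Under a jump the integral is $\{G+o_p(1)\}s$. Under a kink, by
\eqref{eq:split}, it is $\{H+o_p(1)\}s^2+o_p(n^{-1/4})|s|$, and
$n^{1/4}|s|\le1+\sqrt ns^2$. This proves \eqref{eq:expand}. As $D$ has full column rank,
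it follows that
\begin{equation}\label{eq:rate}
\lambda(\theta_n)=O_p(1)\quad\text{for every admissible }\theta_n .
\end{equation}

\paragraph{Projection.} Let $\bar\lambda$ minimize $\|Z_n^\dagger+D\lambda\|$ over
$\Lambda$, and let $\hat\lambda=\lambda(\hat\theta^\dagger)$. Since
$\bar\lambda=O_p(1)$, we have $\bar\lambda=\lambda(\bar\theta)$ for a consistent
$\bar\theta$, which is admissible by \eqref{eq:expand}. Then
\[
\|D(\hat\lambda-\bar\lambda)\|^2
\le\|Z_n^\dagger+D\hat\lambda\|^2-\|Z_n^\dagger+D\bar\lambda\|^2
=n\hat Q_n^\dagger(\hat\theta^\dagger)-n\hat Q_n^\dagger(\bar\theta)+o_p(1)\le o_p(1).
\]
The first inequality holds because $\Lambda$ is convex. The equality comes from Lemma
\ref{lem:reduce}, \eqref{eq:expand} and \eqref{eq:rate}. Hence
$\hat\lambda=\bar\lambda+o_p(1)$ and
$\min_\Theta\|\ell_n\|^2=\|Z_n^\dagger+D\bar\lambda\|^2+o_p(1)$.

Write $\bar\lambda=(a,b)$ and $N_n=-d'\Pi Z_n^\dagger/\|\Pi d\|$. Minimizing first over $a$
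leaves $\|\Pi Z_n^\dagger+\Pi d\,b\|^2$. Therefore
\begin{equation}\label{eq:solution}
a=-M_0^+Z_n^\dagger-M_0^+d\,b,\qquad
\|\Pi d\|\,b=\begin{cases}\max(0,N_n)&\text{under a kink},\\
N_n&\text{under a jump},\end{cases}
\end{equation}
and the minimum is $\|\Pi Z_n^\dagger\|^2-\|\Pi d\|^2b^2$. If $\gamma^\circ=\gamma_0$, then
\eqref{eq:D} gives $\cD_n^\dagger(\gamma_0)=\|\Pi d\|^2b^2+o_p(1)$.

These are continuous functions of $Z_n^\dagger$, so by Lemma \ref{lem:reduce}(iii) their
limits are found by substituting $Z$. The vector $U=-M_0^+Z\sim N(0,(M_0'M_0)^{-1})$ is
independent of $N=-d'\Pi Z/\|\Pi d\|\sim N(0,1)$. Under a jump,
$\bar\lambda=-(D'D)^{-1}D'Z_n^\dagger$. In the original coordinates, $M_0'M_0$, $M_0'd$,
$D'D$ and $\|\Pi d\|^2$ read $M_0'\Omega^{-1}M_0$, $M_0'\Omega^{-1}d$, $D'\Omega^{-1}D$ and
$d'\Xi d$. So the limits are the stated ones.

\paragraph{Theorem \ref{thm:asym}.} Condition \eqref{eq:cond} is trivial for
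$\theta^\circ=\theta_0$, which gives (i) and (ii). Next, let $S\subset\Theta$ be a compact
set that omits $\theta_0$. Then $\|g_0\|$ is bounded away from zero on $S$. Also
$\sup_\Theta\|\bar g_n-g_0\|=o_p(1)$ by \eqref{eq:identity}, $W_n=I+o_p(1)$, and
$\hat Q_n(\hat\theta)=o_p(1)$. So for some $c_S>0$, with probability tending to one,
\begin{equation}\label{eq:far}
\min_S\hat Q_n-\hat Q_n(\hat\theta)\ge c_S .
\end{equation}
The choice $S=A\times\{\gamma\}$ gives (iii).

\paragraph{Theorem \ref{thm:grid}.} By \eqref{eq:D},
$\theta^\circ-\theta_0=O_p(n^{-1/2})$. Since $\rho$ is Lipschitz on bounded sets,
\eqref{eq:cond} holds.

\paragraph{Theorem \ref{thm:res}.} Under a jump, \eqref{eq:far} with $S=\Theta_c$ shows that
$w_n=1$ with probability tending to one. So $\theta^\circ$ is consistent. Under a kink,
$\theta_0\in\Theta_c$. Hence $\cT_n\le n\hat Q_n(\theta_0)=O_p(1)$ and $w_n=o_p(1)$. Both
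$\hat\theta$ and $\tilde\theta$ are admissible in the sample problem, so by \eqref{eq:rate}
they are within $O_p(n^{-1/4})$ of $\theta_0$. Thus
$\theta^\circ-\tilde\theta=w_n(\hat\theta-\tilde\theta)=o_p(n^{-1/4})$. Since
$\rho(\tilde\theta)=0$, \eqref{eq:cond} holds. \qed

\subsection{Proof of Theorem \ref{thm:unif}}\label{app:uniform}

This proof uses only Appendix \ref{app:prelim}. Take any laws $P_n\in\cP$ and any
subsequence of sample sizes. It suffices to find a further subsequence along which the
coverage probability tends to $1-\tau$.

\paragraph{Translation.} In both problems $\gamma^\circ=\gamma_0$, and by \eqref{eq:D}
\[
u_n=\alpha^\circ-\alpha_0-n^{-1/2}M_0^+Z_n^\dagger=O_p(n^{-1/2}).
\]
Since $g_0(\theta)=M(\gamma)\alpha-M_0\alpha_0$, we have the exact identity
\begin{equation}\label{eq:shift}
\ell_n(\alpha+u_n,\gamma)
=\Pi Z_n^\dagger+\sqrt n\,g_0(\alpha,\gamma)+\{M(\gamma)-M_0\}\sqrt n\,u_n .
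\end{equation}
Its last term is $o_p(1)$ along consistent sequences. The minimizer of $\|\ell_n\|$ over
$\Theta$ is consistent by Lemma \ref{lem:reduce}. So is the minimizer of
$\|\Pi Z_n^\dagger+\sqrt ng_0\|$, because $\sqrt n\|g_0\|\le2\|Z_n^\dagger\|$ there. Both
therefore stay in $\Theta$ when $\alpha$ is shifted by $\pm u_n$. Using \eqref{eq:shift} at
each of them shows that the two minima differ by $o_p(1)$, and both are at most
$\|Z_n^\dagger\|$. By \eqref{eq:D},
\[
\cD_n(\gamma_0)=F_n(Z_n)+o_p(1),\qquad \cD_n^*(\gamma_0)=F_n(Z_n^*)+o_p(1),
\]
with one and the same nonrandom function
\begin{equation}\label{eq:F}
F_n(z)=\|\Pi z\|^2-\min_{\theta\in\Theta}\|\Pi z+\sqrt ng_0(\theta)\|^2
=\max_{v\in-\sqrt ng_0(\Theta)}\bigl(2v'\Pi z-\|v\|^2\bigr).
\end{equation}

\paragraph{A common limit.} As a maximum of affine functions, $F_n$ is convex. Also
$0\le F_n(z)\le\|z\|^2$. Convex functions that are uniformly bounded on a ball are uniformly
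Lipschitz on any smaller concentric ball. By the Arzel\`a--Ascoli theorem, a subsequence of
$F_n$ converges locally uniformly to a convex $F\ge0$ with $F(0)=0$. Along it, Lemma
\ref{lem:reduce}(iii) gives
\[
\cD_n(\gamma_0)\xrightarrow{d}F(Z),\qquad \cD_n^*(\gamma_0)\xrightarrow{d^*}F(Z).
\]

\paragraph{Atoms of the limit.} Let $K$ be the distribution function of $F(Z)$. Convexity
gives $F(sz)\ge sF(z)$ for $s\ge1$. So for $x>0$, each ray from the origin meets $\{F=x\}$ at
most once, and this set has Lebesgue measure zero. Hence $K$ is continuous on $(0,\infty)$.

We claim that $K(0)\le1/2$. Fix $s>0$. On $[\gamma_0,\gamma_0+c]$, the continuous function
$\gamma\mapsto\min_{\alpha\in A}\sqrt n\|g_0(\alpha,\gamma)\|$ vanishes at the left end and
tends to infinity at the right end. For large $n$ it therefore equals $s$ at some $\gamma_n$,
with minimizer $\alpha_n$. Put $v_n=-\sqrt ng_0(\alpha_n,\gamma_n)$, so that $\|v_n\|=s$. By
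identification, $(\alpha_n,\gamma_n)-\theta_0\to0$. So $\alpha_n$ is interior to $A$, and the
first-order condition gives $M(\gamma_n)'v_n=0$. Thus $M_0'v_n\to0$ and $\Pi v_n-v_n\to0$. A
limit point $v$ of $\Pi v_n$ has norm $s$, and \eqref{eq:F} gives $F(z)\ge2v'z-s^2$ for all $z$.
Hence $P(F(Z)>0)\ge P(N>s/2)$. Letting $s\downarrow0$ proves the claim.

\paragraph{Coverage.} Since $K(0)\le1/2<1-\tau$, for small $\varepsilon>0$ there are
$0<x_-<x_+$ with $K(x_\pm)=1-\tau\pm\varepsilon$. With probability tending to one,
$c_n^*(\gamma_0)\in[x_-,x_+]$. The coverage probability then lies between $K(x_-)-o(1)$ and
$K(x_+)+o(1)$. Let $\varepsilon\downarrow0$. \qed

\section{Supplementary results}\label{app:supp}

\subsection{The grid bootstrap at a false threshold}\label{app:power}

Let Assumptions G and D hold. For every $\gamma$,
\[
\cD_n^*(\gamma)\le n\hat Q_n^*(\theta^\circ)=Z_n^{*\prime}W_n^*Z_n^*,
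\]
and $Z_n^*=O_p(1)$ does not depend on $\theta^\circ$. So $\cD_n^*(\gamma)=O_p(1)$, as stated
in Theorem 5(iii) of GS, whenever $W_n^*=O_p(1)$. The proof in GS bounds $W_n^*$ by taking a
covariance matrix to be nonsingular throughout $\Theta$, although Assumption G concerns only
$\theta_0$. We do not obtain the statement without a condition of this kind.

It suffices that
$\Sigma(\theta_1,\theta_2)=\operatorname{Var}\{g_i(\theta_1)-g_i(\theta_2)+g_i\}$ be
nonsingular on $\Theta^2$. Indeed, the densities are bounded, so \eqref{eq:modulus} has an
analogue around every point of $\Theta$. Hence $\Sigma$ is continuous, and its eigenvalues are
bounded away from zero. Cover $\Theta^2$ by finitely many small balls and argue on each as in
Lemma \ref{lem:noise}(ii)--(iii). The sample covariance of
$g_{i^*}(\theta_1)-g_{i^*}(\theta_2)+g_{i^*}(\hat\theta)$ then converges to $\Sigma$ uniformly
in probability, and $W_n^*=O_p(1)$.

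\subsection{Invalidity of standard nonparametric bootstrap}

The choice $\theta^\circ=\hat\theta$ fails under a kink, as GS observe. To see this, center
$\lambda(\cdot)$ at $\theta_0$. Expanding $g_0(\theta_n)$ and $g_0(\hat\theta)$ separately gives
\eqref{eq:expand} with $Z_n^*-D\lambda(\hat\theta)$ in place of $Z_n^\dagger$. Write
$\hat V=\sqrt n(\hat\gamma-\gamma_0)^2$ and $V^*=\sqrt n(\hat\gamma^*-\gamma_0)^2$. The
projection step and \eqref{eq:solution} give
\[
V^*=\max\{0,\ \hat V-H'\Pi Z_n^*/\|\Pi H\|^2\}+o_p(1),
\]
which is the boundary problem of \citet{Andrews00}. The event $1\le\hat V\le2$ has positive
limiting probability, and $n^{1/4}|\hat\gamma^*-\hat\gamma|\ge|(V^*)^{1/2}-\hat V^{1/2}|$. On
this event, for small $\varepsilon>0$, the conditional probability that
$\sqrt n(\hat\gamma^*-\hat\gamma)^2\le\varepsilon$ is therefore at most $1/4+o_p(1)$. But
$P(V\le\varepsilon)\ge1/2$.

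\subsection{Two examples}\label{app:examples}

Take $p=1$, $T=t_0=2$ and $x_{it}=q_{it}=y_{i,t-1}$. Let $q_{i1}$, $q_{i2}$, $\epsilon_{i1}$ and
$\epsilon_{i2}$ be independent $N(0,1)$ variables, and define $\eta_i$ by \eqref{eq:model} at
$t=1$. In the coordinates $(\beta,\delta_1,\delta_3,\gamma)$, let $\Theta=[-2,2]^3\times[-1,1]$
and $\theta_0=(0,\kappa,1,0)$ with $0\le\kappa\le1$. All polynomials below have degree at most
nine. Let $z_{i2}=\psi(q_{i2})$, where $\psi$ is a basis of a space $\cV$ of mean-zero
polynomials, chosen so that $\Omega=I$. If $q\sim N(0,1)$ has density $\phi$, then
\[
g_0(\theta)=E[\psi(q)\{\mu_{\theta_0}(q)-\mu_\theta(q)\}],\qquad h(u)=\psi(u)\phi(u).
\]
A piecewise affine $f$ with at most four pieces changes sign at most seven times. So $\pi f\ge0$
almost everywhere for some nonzero polynomial $\pi$ divisible by $q^2$. Consequently,
\begin{equation}\label{eq:sign}
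E[\pi(q)f(q)]=0\text{ for all polynomials $\pi$ divisible by }q^2
\quad\Longrightarrow\quad f=0\text{ a.e.}
\end{equation}

\paragraph{A jump of size $n^{-1/6}$.} Let $\cV$ contain all mean-zero polynomials. If
$g_0(\theta)=0$, then $\mu_{\theta_0}-\mu_\theta$ is constant by \eqref{eq:sign}, and so
$\theta=\theta_0$. Next, with a dot denoting the derivative, suppose that
$M_0a+b_0h(0)+b_1\dot h(0)=0$. The functional
\[
\pi\mapsto-E[\pi(q)\mu_{(a,0)}(q)]+\phi(0)\{b_0\pi(0)+b_1\dot\pi(0)\}
\]
vanishes on $\cV$, so it equals $c_0E\pi(q)$ for some $c_0$. By \eqref{eq:sign},
$\mu_{(a,0)}=-c_0$. Hence $a=0$, $c_0=0$ and $b_0=b_1=0$. Thus $[M_0,h(0),\dot h(0)]$ has full
column rank. By compactness, Assumption U holds for $0\le\kappa\le1$. So do the inequalities
that define the class in GS.

Now let $\kappa=n^{-1/6}$, so that $\sqrt n=\kappa^{-3}$. For $\gamma=O(\kappa)$,
\eqref{eq:integral} gives
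\[
g_0(\alpha_0,\gamma)=h(0)\bigl(\kappa\gamma+\tfrac12\gamma^2\bigr)
+\dot h(0)\bigl(\tfrac12\kappa\gamma^2+\tfrac13\gamma^3\bigr)+O(\kappa^4).
\]
Hence $\sqrt ng_0(\alpha_0+n^{-1/2}a,\gamma)$ tends to $M_0a+bh(0)$ for $\gamma=b\kappa^2$, and
to $M_0a+bh(0)-\frac23\dot h(0)$ for $\gamma=-2\kappa-b\kappa^2$. Let $\nu>0$ be the distance
from $\frac23\dot h(0)$ to the column space of $[M_0,h(0)]$. Maximizing over $a$ and $b$ in
\eqref{eq:F} shows that every subsequential limit satisfies
\[
F(Z)\ge N_1^2+\max\{0,\ 2\nu N_2-\nu^2\},
\]
where $N_1$ and $N_2$ are independent $N(0,1)$ variables. So $\chi^2_1$ critical values
undercover although $n^{1/4}\kappa\to\infty$, contrary to Lemma I.1(iii) of GS. The rate argument
there misses the second root $\gamma=-2\kappa$ of $\kappa\gamma+\gamma^2/2$. Theorem
\ref{thm:unif} does cover this sequence.

\paragraph{The printed identification condition.} Let $\kappa=0$, $\theta_1=(1,1,0,1/2)$ and
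$f_1=\mu_{\theta_0}-\mu_{\theta_1}$. Let $\cV$ consist of the polynomials orthogonal to both $1$
and $f_1$. Then $g_0(\theta_1)=0$, so identification fails. A linear functional that vanishes on
$\cV$ now has the form $\pi\mapsto E[\pi(q)\{c_0+c_1f_1(q)\}]$.

Let $M_2(\gamma)$ denote the columns of $M(\gamma)$ that multiply $\delta$. If
$M_2(0)\delta_0=M_2(\gamma)\delta$, then \eqref{eq:sign} gives
\[
q1\{q>0\}-(\delta_1+\delta_3q)1\{q>\gamma\}=c_0+c_1f_1(q)\quad\text{a.e.}
\]
For $q<-1$ the left side vanishes and $f_1(q)=-q$. So $c_0=c_1=0$, which forces $\gamma=0$.
Similarly, $M_0a+bh(0)=0$ gives $-\mu_{(a,0)}=c_0+c_1f_1$. Here $c_1=0$ because $f_1$ jumps at
$1/2$, and then $a=0$ and $b=0$ as before. Thus both conditions printed in Theorem 1 of GS hold,
as does Assumption L, and yet $g_0$ has two zeros.

\end{document}
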